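# Tight High Probability Regret Guarantees Against Comparators of Unknown Period for Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial bandits in which a single run must compete, with high probability, against periodic arm sequences of every period. If the period $\tau$ is known, the optimal regret over $T$ rounds has order $\sqrt{\tau T}$. If it is unknown, general model selection methods give order $\tau\sqrt T$. We show that the optimal exponent of $\tau$ is $2/3$. For any fixed number of arms and any oblivious losses, our algorithm has regret $\tau^{2/3}T^{1/2+o(1)}$ for all periods simultaneously, and no algorithm achieves a smaller exponent. More generally, allowing regret $B$ against fixed arms gives regret $T^{o(1)}(B+\sqrt{\tau T}+\tau^{2/3}T/B)$ against period $\tau$. A lower bound matches the exponents of this trade-off.

## I. Introduction

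### A. Preliminaries

In the adversarial bandit problem [2], a learner repeatedly selects one of $M$ arms and sees only the loss of that arm. Gokcesu and Gokcesu [1] bound the expected regret against general classes of arm sequences. One of their examples is the class of periodic sequences, whose complexity is proportional to the period. Their algorithm is tuned with an upper bound on the complexity, so its guarantee for a short period is no better than its guarantee for the longest one.

This raises a question about the periodic class. *How well can one run of an algorithm compete against all periods at once?* The classes of different periods are not nested. Samples that are concentrated on a few residues modulo one prime are spread out modulo most others, so exploration aimed at one period does little for the rest.

### B. Comparisons

Oh, Appavoo and Gilbert [3] show that a known period $\tau$ has minimax regret $\Theta(\sqrt{M\tau T})$. They obtain $\tilde O(\sqrt{MPT})$ against all periods up to $P$. However, as in [1], every period pays for $P$.

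Chen, Wang and Wang [4] learn unknown periods, but they require stochastic rewards with periodic means.

For fixed $M$ and a parameter $B\ge\sqrt T$, the model selection method of Marinov and Zimmert [5] gives expected regret $\tilde O(B+\tau T/B)$. Exponential weights with a prior and implicit exploration [6] give the same rate with high probability, and we know of no better high probability bound. The lower bounds in [5] use adaptive adversaries or specially designed policy classes. They do not cover periodic sequences with oblivious losses.

Zhang [7] recently showed that, for oblivious losses, an unknown number of switches costs only logarithmic factors in expected regret. That proof uses the fact that a round lies in only $O(\log T)$ dyadic intervals. In our problem, a round lies in a residue class of every candidate period.

### C. Contributions

We improve the term $\tau T/B$ to $\tau^{2/3}T/B$, with high probability and up to a factor $T^{o(1)}$ (Theorem 1). We also prove that the exponent $2/3$ cannot be lowered (Theorem 2). Hence an unknown period has a polynomial price even for oblivious losses.

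The exponent comes from two ways of handling rounds on which $\ell$ periods of size about $\tau$ are still candidates. Examining them separately leaves regret about $\ell T/B$. Examining them jointly leaves regret about $(\tau/\sqrt\ell)\,T/B$ for most of them. The two agree at $\ell=\tau^{2/3}$.

Several ingredients come from earlier work. From [7] we take the doubling of a budget once auxiliary learners have earned enough, and the random allocation of such learners. Our forecasts use defensive forecasting and online multicalibration [8], [9], with inverse gap sampling [10]. Quadratic statistics were used for model selection in [11]. Counting the divisors of a difference is the idea behind Gallagher's larger sieve [12], and the lower bound uses moment matching as in [13]. The main new steps are Lemma 5, which bounds the errors of one forecaster over many periods together, and Lemma 11, which shows that many weak periodic patterns cannot be exploited on a small budget.

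We do not optimize the dependence on $M$. The lower bound uses periods that are small powers of $T$. It does not apply to algorithms that control only the expectation of their final regret.

### D. Organization

- Section II defines the problem.
- Section III constructs the algorithm, and Section IV proves its regret bound.
- Section V proves the lower bound.

## II. Problem Description

The number of arms $M\ge2$ is a constant. The horizon $T$ is known and sufficiently large. The losses $l_{t,m}\in[0,1]$ are fixed before the game. At round $t$, the learner selects an arm $i_t$ and observes only $l_{t,i_t}$.

A comparator $(s_1,\ldots,s_T)$ has period $\tau$ if $s_{t+\tau}=s_t$ whenever both are defined. We write

$$R_n(\tau)=\max_{s\text{ of period }\tau}\ \sum_{t=1}^n(l_{t,i_t}-l_{t,s_t}),\qquad \bar R(\tau)=\max_{n\le T}R_n(\tau).$$

Thus $R_T(1)$ is the usual regret against fixed arms.

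**Remark 1.** If $\mathbb P(R_T(1)>B)\le\beta$ for all losses, then $\mathbb P(\bar R(1)>B)\le T\beta$ for all losses. To see this, replace the losses after round $n$ by zeros and take a union bound over $n$. So $R_T$ and $\bar R$ are interchangeable for high probability guarantees.

## III. The Algorithm

Throughout, $\Lambda=T^{1/\log\log T}$ and $L=\log^2T$. We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$. For a sequence $x$ and a set $c$ of rounds, $x(c)=\sum_{t\in c}x_t$ and $c_n=c\cap[n]$. In particular, $x^+(c)=\sum_{t\in c}x_t^+$.

### A. Stages and Bets

The algorithm runs in stages, each with a budget $B$. A stage has a *baseline*, which is Exp4.P [14] with confidence parameter $e^{-L}$. Its experts are the uniform expert and all sequences of period at most $B^2/T$. A stage also has $K-1$ *bettors*. Each bettor is attached to one arm and looks for rounds in which that arm beats the baseline.

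> **Algorithm 1.** The input is an initial budget $B\in[\sqrt T,T/\Lambda]$.
>
> 1. Start a stage with a fresh baseline, fresh bettors and zero profit.
> 2. In each round $t$:
>    - The baseline proposes an arm $b_t$, and each bettor decides whether to bet.
>    - Draw an *owner* uniformly from these $K$ participants, and toss a fair coin.
>    - If the owner is a bettor that bets and the coin shows tails, play that bettor's arm. Otherwise play $b_t$.
>    - Give the baseline the loss $l_{t,b_t}$ if it is the owner, and $0$ otherwise.
>    - Show each bettor that bet its payoff $y_t$, and add this payoff to the profit.
>    - If the profit is at least $\Lambda^3B$, double $B$ and return to step 1.

The payoff of a bettor attached to arm $m$ is $y_t=0$ if it is not the owner. If it is the owner, then $y_t=l_{t,b_t}$ on heads and $y_t=-l_{t,m}$ on tails. The payoff is defined in every round and is observable whenever the bettor bets. Its mean over the owner and the coin is

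$$g_t=\frac{l_{t,b_t}-l_{t,m}}{2K}.$$

The profit never exceeds $T$, so $B\le T/\Lambda$ in every stage.

### B. Calibrated Bettors

A bettor has a level $\eta\in[1/T,1]$, a set $A$ of working rounds, and floor rates $p_t\in[0,1/4]$. The last two are revealed online. It does nothing outside $A$, and sums that concern it range over $A$.

In a working round, the bettor draws a forecast $\mu_t$ from the multiples of $1/T$ in $[-1,1]$ and sets

$$p'_t=\frac{\eta}{4\max(-\mu_t,\eta)},\qquad q_t=\max(p_t,4p'_t).$$

It tosses a training coin $\xi_t\sim\mathrm{Ber}(q_t)$ and an independent holdout coin $\tilde\xi_t\sim\mathrm{Ber}(p_t)$. It bets if either coin equals $1$, and we call the probability of this $\bar q_t$. The forecast error and its two estimates are

$$e_t=y_t-\mu_t,\qquad \hat e_t=\xi_te_t/q_t,\qquad \tilde e_t=\tilde\xi_te_t/p_t,$$

where the last is used only if $p_t>0$. The definition of $p'_t$ gives

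$$\mu_t\le\mu_t^++\eta-\frac{\eta}{4p'_t}.\tag{1}$$

The forecasts are driven by *tests*. A test is a sequence $\phi_t=\phi_t(\mu_t)$, where the function $\phi_t(\cdot)$ is known before $\mu_t$ is drawn. Every bettor has the tests $p_t$, $p'_t$ and $\bar q_t$, and further tests are listed below. The number of tests and their magnitudes are $T^{O(1)}$.

For each test, each sign and each $\lambda\in\{2^{-i}\sqrt L:0\le i\le L\}$, the bettor keeps a weight

$$W_n=\prod_{t\le n}(1+\psi_t\hat e_t),\qquad \psi_t=\pm\lambda\phi_t\,\mathbb 1\{\lambda|\phi_t|\le q_t/4\}.$$

It draws $\mu_t$ from a distribution such that, with both sums taken over all weights,

$$\mathbb E_\mu\Big[(y-\mu)\sum W_{t-1}\psi_t(\mu)\Big]\le\frac1T\sum W_{t-1}\quad\text{for all }y\in[-1,1].\tag{2}$$

Such a distribution exists by the minimax theorem. Indeed, the left side is affine in $y$, and for a given $y$ the nearest grid point satisfies (2).

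### C. Families of Cells

The bettors are arranged in trees. There is one tree for each arm $m$ and each power of two $P<2T$. Its bettors are attached to $m$, and it handles the periods $j\in(P/2,P]$. Its parameters are

$$Q=P^{2/3},\qquad N=\frac{4T}P,\qquad \kappa=\min\Big(\frac BT,\frac{P^{1/6}}{\sqrt T}\Big),\qquad D=\frac Q\kappa=\max\Big(\frac{QT}B,\sqrt{PT}\Big).$$

Each node receives a *family* online. A family specifies one subset, called a *cell*, of each residue class of each period $j$. Hence a period has at most $P$ disjoint cells, each of size at most $N$. The *width* of a family is the number of periods that have a nonempty cell. The *load* of a round is the number of cells that contain it.

Each node has a width bound $k\ge1$ and computes a score $Z_j(n)$ for each period. It permanently *flags* $j$ at the end of the first round with $Z_j(n)\ge\Lambda^7D$. It raises at most $k/\Lambda$ flags and ignores any further ones. A child whose width bound would be less than $1$ is omitted. Within a round, parents act before their children.

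### D. Probes and Sieves

A node **Probe$(k)$** receives a family of width at most $k$ whose loads are at most $Q$. For each power of two $H\in[\Lambda\sqrt N,T]$, it selects every cell independently, in advance, with probability

$$\theta_H=\min\Big(1,\frac{BH}{T\min(k,Q)}\Big).$$

For each $H$, it runs a bettor with $\eta=\Lambda/H$ and $p_t=0$. This bettor works on the union of the selected cells and has their indicators as tests. Let $Z_{j,H}(n)$ be $\theta_H^{-1}$ times the sum of $\mu^+(c_n)$ over the selected cells of $j$. The score is $Z_j=\sum_HZ_{j,H}$. After $j$ is flagged, the remaining rounds of its cells go to a child Probe$(k/\Lambda)$.

A node **Sieve$(k,\sigma)$** receives a family of width at most $k$ and rates $p_t\in[\kappa/4,1/4]$ such that

$$\sum_{t\in c}\frac1{p_t}\le\sigma^2\ \text{ for every cell }c,\qquad \kappa\sigma\ge P^{-1/6}.\tag{3}$$

It runs a *gate* bettor and a *main* bettor. Both work in all rounds, with level $\kappa$ and floor rates $p_t$. The node proceeds as follows.

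1. Every input cell starts *open*. If fewer than $Q$ open cells contain round $t$, then $t$ is *diverted* from each of them. Otherwise it is *kept* in each of them. The diverted parts go to a child Probe$(k)$.
2. The gate tests the indicator of the undiverted part of each input cell, including the rounds after the cell closes. A cell *closes* once the absolute values of the gate's forecasts on this part sum to at least $2L\sigma$.
3. The kept parts are called *kept cells*, and the main bettor tests their indicators. For each $j$ and each integer $0\le h\le\log_2T$, it also has the test $\hat e(c^h_{j,t})$. Here $c^h_{j,t}$ consists of the rounds $s<t$ that share with $t$ both a kept cell of $j$ and a dyadic interval $((i-1)2^h,i2^h]$. The score is
$$Z_j(n)=\frac2{\kappa\sigma^2}\sum_{c\text{ kept cell of }j}\ \sum_{s<t,\ s,t\in c_n}\tilde e_s\tilde e_t,$$
computed from the main bettor's errors.
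4. After $j$ is flagged, the remaining rounds of its kept cells go to a child Sieve$(k/\Lambda,\sigma)$ with rates $p_t$.
5. If $\kappa\sigma/\sqrt\Lambda\ge P^{-1/6}$, there is also a child Sieve$(k,\sigma/\sqrt\Lambda)$, with the main bettor's rates $p'_t$. From each kept cell, up to the flag of its period, this child receives the longest initial part with $\sum1/p'_t\le\sigma^2/\Lambda$.

The root is Sieve$(P,\sqrt{4T/\kappa})$, with the full residue classes as cells and $p_t=\kappa/4$. All input conditions hold by construction.

## IV. Cumulative Regret Analysis

We first analyze one stage, conditionally on the earlier ones. We number its rounds from $1$, pad the losses with zeros, and imagine that it continues for all $T$ rounds.

### A. Notations and Definitions

1. $\tilde O(\cdot)$ hides powers of $\log T$, all of which are $o(\Lambda)$.
2. An event holds *w.h.p.* if it fails with probability $T^{-\omega(1)}$. We take union bounds over $T^{O(1)}$ events without comment.
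3. A time $n$ is *live* if the stage has not ended before round $n$.
4. $U_n=\sum_{t\le n}\mu_t^+$, for the bettor under discussion.
5. The *gain* of period $j$ at a node is $\Gamma_j(n)=\sum_cg(c_n)^+$, summed over the input cells of $j$. Splitting cells into parts cannot decrease the total gain.
6. Each tree has depth $O(\log\log T)$, and a node has at most three children and $O(\log T)$ bettors. Hence $K=\tilde O(1)$.
7. Every integer in $[T]$ has at most $\Lambda$ divisors [16, Theorem 317].
8. *Freedman's inequality* [15] is used in the following form. Let martingale differences satisfy $|X_t|\le b$, and let $v_n$ be the sum of the first $n$ conditional variances. Then w.h.p. $|\sum_{t\le n}X_t|\le\frac L{10}(\sqrt{v_n}+b)$ for all $n\le T$. This follows by a union bound over dyadic ranges of $v_n$.
9. By *Chernoff's bound*, a sum of independent variables in $[0,b]$ with total mean $a$ lies w.h.p. in $[a/2-Lb,\,2a+Lb]$.

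**Remark 2.** Information flows only down the trees. Fixing the owners, the fair coins and the baseline's randomness fixes all sequences $y$ and $g$. Fixing also the randomness of a node's ancestors fixes its input, while its own randomness remains independent. In a sieve, fixing the gate's randomness then fixes the kept cells. Fixing the main bettor's forecasts and training coins fixes its errors, while its holdout coins remain independent.

### B. Useful Lemmas

We begin with two properties of every bettor.

**Lemma 1.** *W.h.p., every test and every $n$ satisfy*

$$\Big|\sum_{t\le n}\phi_te_t\Big|\le L\sqrt{1+V_n},\qquad V_n=\sum_{t\le n}\phi_t^2/q_t.$$

*For tests bounded by $1$, the same holds with $g_t-\mu_t$ in place of $e_t$.*

*Proof.* By (2), $(1+1/T)^{-t}\sum W_t$ is a nonnegative supermartingale with initial value $T^{O(1)}$. For a single weight, $X=\psi_t\hat e_t$ satisfies $|X|\le1/2$, so $1/(1+X)\le1-X+2X^2$. Averaging over $\xi_t$ shows that

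$$W_n^{-1}\exp\Big(\sum_{t\le n}(\psi_te_t-8\psi_t^2/q_t)\Big)$$

is also a nonnegative supermartingale. Markov's inequality for both gives, w.h.p., $\sum\psi_te_t\le8\sum\psi_t^2/q_t+L$.

If $\lambda|\phi_t|>q_t/4$, then $\lambda|\phi_te_t|\le8\lambda^2\phi_t^2/q_t$. Adding these rounds gives $|\sum\phi_te_t|\le8\lambda V_n+L/\lambda$. Some available $\lambda$ is within a factor two below $\sqrt{L/(1+V_n)}$, which yields the bound $10\sqrt{L(1+V_n)}$. For the second claim, add Freedman's bound for $\sum\phi_t(y_t-g_t)$. It applies because $\phi_t$ is determined before the owner and the coin are drawn. ∎

**Lemma 2.** *W.h.p., the profit is always at least $-3K\Lambda B$, and every bettor has $U_n\le\Lambda^4B$ at all live times.*

*Proof.* The tests $p_t,p'_t,\bar q_t$ are at most $\min(1,2q_t)$, so their errors in Lemma 1 are $O(L\sqrt T)=O(LB)$. A main bettor has $p'_t\mu_t\ge-\kappa$, so $\sum_{t\le n}p'_tg_t\ge-O(LB)$. Every sequence of floor rates is zero, the constant $\kappa/4$, or such a sequence $p'$. Hence every bettor has $\sum_{t\le n}p_tg_t\ge-O(LB)$.

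We have $\bar q_t=1$ if $\mu_t\ge0$, and $\bar q_t\le2p_t+\eta/|\mu_t|$ otherwise. In both cases,

$$\bar q_t\mu_t\ge\tfrac12\mu_t^++2p_t\mu_t-\eta.$$

By Freedman's inequality and Lemma 1, the bettor therefore collects at least $U_n/2-\eta|A|-O(LB)$.

In a sieve, $\eta|A|\le B$. In a probe, the cell sizes sum to at most $T\min(k,Q)$, so Chernoff's bound gives $\eta|A|\le2\Lambda B+L\sqrt N$. Thus every bettor collects at least $U_n/2-3\Lambda B$. Both claims follow, since the profit is at most $\Lambda^3B+1$ at live times. ∎

For Lemmas 3 to 7, we fix a tree that satisfies the following condition.

**Assumption 1.** Let $B\le\sqrt{PT}$, so that $B\le D$.

We will show that each node passes almost all of its gain to its children. We treat probes first.

**Lemma 3.** *W.h.p., for every $j$ and every live $n$, the gain $\Gamma_j(n)$ at a probe exceeds the gain at its child by at most $\tilde O(\Lambda^7D)$. An omitted child has gain zero.*

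*Proof.* Let $c$ be selected for $H$, and let $V=\sum_{t\in c_n}1/q_t$. Here $q_t=4p'_t$, so Lemma 1 and (1) give

$$g(c_n)\le\mu^+(c_n)+\eta N-\eta V+L\sqrt{1+V}\le\mu^+(c_n)+\eta N+L+\frac{L^2}{4\eta}\le\mu^+(c_n)+\frac H2.$$

Suppose that $s$ cells of $j$ have $g(c_n)\in[H,2H)$. Each of them that is selected has $\mu^+(c_n)\ge H/2$. If $\theta_H=1$, then $Hs\le2Z_{j,H}(n)$. Otherwise, by Remark 2 and Chernoff's bound, at least $\theta_Hs/2-L$ of them are selected. Since $H/\theta_H\le QT/B\le D$ in this case, we get $Hs\le4Z_{j,H}(n)+2LD$.

The cells with $g(c_n)<2\Lambda\sqrt N$ contribute at most $4\Lambda\sqrt{PT}$ to the gain. Hence

$$\Gamma_j(n)\le8Z_j(n)+\tilde O(\Lambda D).\tag{4}$$

W.h.p., each round lies in at most $2\theta_Hk+L$ cells selected for $H$. Also, $B/\theta_H\le B+kT/H\le2kD$. At live times, Lemma 2 gives

$$\sum_jZ_j(n)\le\sum_H(2k+L/\theta_H)\Lambda^4B=\tilde O(\Lambda^4kD).$$

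The scores are nondecreasing, so at most $k/\Lambda$ of them reach $\Lambda^7D$ and no flag is ignored. If $j$ is unflagged at time $n$, apply (4). Otherwise apply (4) one round before its flag. The next round adds at most $1$, and the later rounds belong to the child. ∎

We now fix a sieve. Unless stated otherwise, symbols refer to its main bettor. From (3) and the choice of $\kappa$,

$$1/p_t\le4P^{1/6}\sigma,\qquad T\le Q\sigma^2,\qquad B\le P\sigma,\qquad\sigma\ge1.\tag{5}$$

The sampling errors $\nu_t=\hat e_t-e_t$ and $\tilde\nu_t=\tilde e_t-e_t$ are martingale differences. Their variances are at most $4/p_t$, and their magnitudes are at most $8P^{1/6}\sigma$.

**Lemma 4.** *W.h.p., every intersection $c$ of a kept cell with an interval satisfies*

$$|y(c)|,\ |e(c)|=\tilde O(\sigma),\qquad|\hat e(c)|,\ |\tilde e(c)|=\tilde O(P^{1/6}\sigma).$$

*Moreover, if an input cell has closed by time $n$, its undiverted part $c$ satisfies $g(c_n)\le2\mu^+(c_n)$ for the gate's forecasts.*

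*Proof.* By (3), every indicator test of either bettor has error at most $2L\sigma$ in Lemma 1. This bounds $e(c)$, and Freedman's inequality then bounds $\hat e(c)$ and $\tilde e(c)$.

The gate's absolute forecasts on a kept cell sum to at most $2L\sigma+1$, so $|g(c)|=\tilde O(\sigma)$. A cell has at most $\sigma^2$ rounds, so Freedman's inequality gives the bound on $y(c)$. Finally, a closed cell satisfies $g(c_n)\le\mu(c_n)+2L\sigma\le\sum_{t\in c_n}(\mu_t+|\mu_t|)$ for the gate. ∎

Let $E_j(n)=\sum_ce(c_n)^2$, summed over the kept cells of $j$. Lemma 4 gives only $E_j=\tilde O(P\sigma^2)$. The next lemma improves $P$ to $P^{2/3}$ on average over the periods.

**Lemma 5.** *W.h.p., every live $n$ satisfies*

$$\sum_j\max_{n'\le n}E_j(n')=\tilde O(\Lambda^5kQ\sigma^2).$$

*Proof.* Condition as in Remark 2, so that $y$, the rates $p_t$ and the kept cells are fixed and satisfy the bound on $y$ in Lemma 4. Fix $n$ and $h$. Let $E_j^h$ be the sum of $e(c_n\cap I)^2$ over the kept cells $c$ of $j$ and the dyadic intervals $I$ of length $2^h$. Every $[n']$ is a disjoint union of $O(\log T)$ dyadic intervals. By Cauchy–Schwarz, it suffices to bound $\sum_jE_j^h$.

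Expand the squares and substitute $e_s=\hat e_s-\nu_s$ for the earlier factor in each cross term. With $t$ ranging over the kept rounds of $j$ up to $n$,

$$E_j^h=\sum_te_t^2+2\sum_te_t\,\hat e(c^h_{j,t})-2\sum_ty_t\,\nu(c^h_{j,t})+2\sum_t\mu_t\,\nu(c^h_{j,t}).\tag{6}$$

The first sum is at most $4T\le4Q\sigma^2$.

The second sum is the error of a test. By Lemmas 1 and 4 and (3), it is $\tilde O(P^{1/6}\sigma\sqrt{P\sigma^2})=\tilde O(Q\sigma^2)$.

The third sum equals $\sum_s\alpha_s\nu_s$, where each $\alpha_s$ is the sum of $y$ over an interval of a kept cell. These coefficients are fixed and are $\tilde O(\sigma)$. Freedman's inequality bounds the sum by $\tilde O(\sqrt P\sigma^2)$.

We bound the fourth sum jointly over the periods. Fix a round $t$ that lies in $\ell_t>0$ kept cells, so that $\ell_t\ge Q$. Write $\sum_j\nu(c^h_{j,t})=\sum_s\beta_s\nu_s$, where $\beta_s$ counts the periods $j$ with $s\in c^h_{j,t}$. Each such $j$ divides $t-s$, so $\beta_s\le\Lambda$. By (3), $\sum_s\beta_s^2/p_s\le\Lambda\ell_t\sigma^2$. Since $P^{1/6}\le\sqrt{\ell_t}$, Freedman's inequality gives

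$$\Big|\sum_j\nu(c^h_{j,t})\Big|=\tilde O(\Lambda\sigma\sqrt{\ell_t})=\tilde O(\Lambda\sigma\ell_t/\sqrt Q).$$

Next, $|\mu_t|=2\mu_t^+-y_t+e_t$. Summing over all kept cells and using Lemmas 2 and 4 and (5), we get, if $n$ is live,

$$\sum_{t\le n}|\mu_t|\ell_t=\sum_c\big(2\mu^+(c_n)-y(c_n)+e(c_n)\big)\le2kU_n+\tilde O(kP\sigma)=\tilde O(\Lambda^4kP\sigma).$$

Since $P/\sqrt Q=Q$, the fourth sums of all periods total $\tilde O(\Lambda^5kQ\sigma^2)$. At most $k$ periods contribute to the other three sums. ∎

The holdout coins let the sieve find the exceptional periods.

**Lemma 6.** *W.h.p., $|\kappa\sigma^2Z_j(n)-E_j(n)|=\tilde O(Q\sigma^2)$ for all $j$ and $n$.*

*Proof.* Fix the errors $e_t$ as in Remark 2. Over the kept cells $c$ of $j$, the difference equals

$$\sum_c\sum_{t\in c_n}\Big(-e_t^2+2\tilde\nu_t\big[\tilde e(c_{t-1})+e(c_n\setminus c_t)\big]\Big).$$

The squares total at most $4Q\sigma^2$. The brackets are predictable, and we stop the sum if one of them exceeds its bound $\tilde O(P^{1/6}\sigma)$ from Lemma 4. W.h.p. this does not happen. The stopped martingale has variance $\tilde O(P^{4/3}\sigma^4)$ and increments $\tilde O(P^{1/3}\sigma^2)$. Freedman's inequality completes the proof. ∎

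**Lemma 7.** *W.h.p., for every $j$ and every live $n$, the gain $\Gamma_j(n)$ at a sieve exceeds the sum of the gains at its children by at most $\tilde O(\Lambda^8D)$.*

*Proof.* By Lemma 6, a score of $\Lambda^7D$ requires $E_j\ge\Lambda^7Q\sigma^2/2$. By Lemma 5, at most $k/\Lambda$ periods reach it by time $n$, so no flag is ignored. Let $n_j$ be the smaller of $n$ and the flag time of $j$. One round changes $E_j$ by $\tilde O(\sigma)$, so Lemma 6 gives

$$E_j(n_j)=O(\Lambda^7Q\sigma^2).\tag{7}$$

The diverted parts belong to a child, as do the kept rounds after the flag. By Lemmas 2 and 4, the undiverted parts of closed cells have total gain at most $2\Lambda^4B$. It remains to treat the kept part $c$ of each open cell, truncated at $n_j$. By Freedman's inequality and (1),

$$g(c)\le e(c)-\frac\kappa4\sum_{t\in c}\frac1{p'_t}+\mu^+(c)+\kappa|c|+L\sqrt N.$$

The last three terms total $\tilde O(\Lambda^4D)$ over the cells of $j$. Let $w=\kappa\sigma^2/(4\Lambda)$.

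Suppose that the child in step 5 exists. If it receives all of $c$, then $g(c)^+$ is part of its gain. Otherwise the subtracted term exceeds $w$, and the first two terms total at most $e(c)-w\le e(c)^2/(4w)$.

If that child does not exist, then $Pw\le D$, and we use $e(c)\le w+e(c)^2/(4w)$.

In both cases, (7) bounds the sum of the quadratic terms by $E_j(n_j)/(4w)=O(\Lambda^8D)$. ∎

### C. Cumulative Regret Bound

We now combine the trees with the baseline.

**Lemma 8.** *W.h.p., the regret within a stage of budget $B$ satisfies the following at all live times.*

1. *If $B^2/T<\tau\le T$, then $R_n(\tau)\le\Lambda^9(\sqrt{\tau T}+\tau^{2/3}T/B)$.*
2. *If $\tau\le B^2/T$, then $R_n(\tau)\le\Lambda^2B$. If, in addition, the budget doubles at time $n$, then $R_n(\tau)\le-2\Lambda^2B$.*

*Proof.* The profit increment and $l_{t,b_t}-l_{t,i_t}$ have the same conditional mean. So $R_n(\tau)$ is at most the regret of the sequence $b_t$, minus the profit, plus $L\sqrt T$.

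For the first claim, take $P$ with $\tau\in(P/2,P]$. Assumption 1 holds. A comparator of period $\tau$ is constant on each residue class. Hence the regret of $b_t$ is at most $2K$ times the sum, over the arms, of the root gains $\Gamma_\tau(n)$. By Lemmas 3 and 7, this is $\tilde O(\Lambda^8D)$. Lemma 2 bounds the profit from below, which proves the claim.

For the second claim, we use [14, Theorem 2]. With $E$ experts including the uniform one, and $\log(E/\beta)\le T/M$, Exp4.P has regret at most $6\sqrt{MT\log(E/\beta)}$ with probability at least $1-\beta$. Here $\log E=O(B^2/T)$ and $\beta=e^{-L}$. As in Remark 1, the baseline's regret on the rounds that it owns is w.h.p. $\tilde O(B)$ at all times.

The baseline owns each round with probability $1/K$. Azuma's inequality and a union bound over the experts show that the regret of $b_t$ on all rounds is $\tilde O(B)$. Now use Lemma 2, and the fact that the profit is at least $\Lambda^3B$ when the budget doubles. ∎

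**Theorem 1.** *For any losses, Algorithm 1 with initial budget $B$ satisfies, with probability $1-T^{-\omega(1)}$ and for all $\tau\le T$ simultaneously,*

$$\bar R(\tau)\le\Lambda^{10}\Big(B+\sqrt{\tau T}+\frac{\tau^{2/3}T}B\Big).$$

*Proof.* Fix $\tau$ and an end time. The regret is at most the sum of the regrets within the $O(\log T)$ stages. Those with budget below $\sqrt{\tau T}$ are covered by the first part of Lemma 8.

Among the other stages, every completed one has negative regret. If there are at least two, the second to last cancels the bound for the last. If there is only one, its budget is at most $B+2\sqrt{\tau T}$, and the second part of Lemma 8 applies. ∎

**Corollary 1.** *With $B=\sqrt T$, w.h.p. $\bar R(\tau)\le\tau^{2/3}T^{1/2+o(1)}$ for all $\tau\le T$.*

*Proof.* This follows from Theorem 1, since $\Lambda^{10}=T^{o(1)}$. ∎

## V. The Lower Bound

We construct random losses in which one arm is slightly worse than the others on average and carries sparse patterns modulo many primes. One of these patterns may make the arm better on a few residue classes. A learner with a small budget can neither exploit the combined pattern nor find the special prime.

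**Remark 3.** Fix $0<\epsilon<1/6$ and $0<\gamma<\epsilon/10$. Implied constants may depend on both. Let $P=T^\gamma$ and $\sqrt T\le B\le P^{1/6}\sqrt T$. With $\delta=\epsilon/5$, we use:

- a set $J$ of $k=\lfloor P^{2/3}\rfloor$ primes in $(P/2,P]$;
- a density $\rho=P^{-1/3-\delta}$ and a gap $\Delta=P^{1-3\delta}/B$;
- sample sizes $n_0=\lceil P^{1-2\delta}/\Delta^2\rceil$ and $n_1=\lceil P^{-\delta}/\Delta^2\rceil$.

These choices satisfy

$$n_0\Delta\sim P^\delta B,\qquad n_1\sim P^{\delta-1}n_0,\qquad T/P\le n_0=o(\rho T),\qquad k\Delta=o(1).\tag{8}$$

Let $d=\lceil4/\delta\rceil$ and $X=\mathrm{Bin}(2d,1/2)-d$. Let $\pi_0$ and $\pi_1$ be the laws of $2\Delta(X^2-1)$ given that $X$ is odd and even, respectively. Their moments of order below $d$ agree, because $\mathbb E[(-1)^Xf(X)]=0$ for every polynomial $f$ of degree below $2d$. Both are supported on values of size $O(\Delta)$. The law $\pi_0$ is supported on nonnegative values and has mean $\bar a=\Theta(\Delta)$. The law $\pi_1$ gives constant probability to $-2\Delta$.

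A *class* now means a residue class modulo a prime in $J$. Each class $c$ is independently *marked* with probability $\rho$. An unmarked class has value $a_c=0$. Under $\mathbb P_0$, marked classes draw independent values from $\pi_0$. Under $\mathbb P_j$, the marked classes of the prime $j$ use $\pi_1$ instead. Given the values, let $x_t\in\{-1,1\}$ be independent with mean

$$-\Delta+f_t,\qquad f_t=\sum_{c\ni t}(\rho\bar a-a_c).$$

These means are $o(1)$ by (8). Arm 2 has loss $(1-x_t)/2$, and every other arm has loss $1/2$. All losses are drawn before the game.

A *pull* is a selection of arm 2. Fix an algorithm and stop it after its $n_0$-th pull. Its *transcript* consists of its random seed and its observations. A class is *heavy* if it contains at least $n_1$ pulls. Let $h_t$ be the number of heavy classes that contain $t$.

We first show that the pulls cannot be concentrated modulo many primes.

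**Lemma 9.** *There are $O(P)$ heavy classes, and the sum of $h_t$ over the pulls is $O(P^\delta n_0)$.*

*Proof.* Let $H$ be the number of heavy classes and $r=\lfloor1/\delta\rfloor+1$, so that $P^r\le T$. By the Chinese remainder theorem, any $i\le r$ distinct classes share at most $2T(2/P)^i$ rounds. Expanding the power gives $\sum_{t\le T}h_t^r=O(T(1+H/P)^r)$. Hölder's inequality and $T/n_0\le P$ give

$$Hn_1\le\sum_{\text{pulls }t}h_t=O\big(n_0P^{1/r}(1+H/P)\big).$$

Since $n_1\sim P^{\delta-1}n_0$ and $1/r<\delta$, this forces $H=o(P)$. Both claims follow. ∎

Fix all values except $a_c$. For the transcript before round $t$, the likelihood ratio of $a_c=z$ to $a_c=0$ is

$$F_{c,t}(z)=\prod_{\text{pulls }s\in c,\ s<t}(1-zu_{c,s}),\qquad u_{c,s}=\frac{x_s}{1+x_s(f_s+a_c-\Delta)}.$$

Note that $f_s+a_c$ does not depend on $a_c$. Let $\mathcal E_c$ be the event that all partial sums of $u_{c,s}$ over the first $n_1$ pulls in $c$ have magnitude at most $P^{-\delta/4}/\Delta$.

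**Lemma 10.** *Under $\mathbb P_0$, all events $\mathcal E_c$ hold w.h.p. While $c$ has at most $n_1$ pulls and its partial sum obeys this bound, $F_{c,t}=1+o(1)$ uniformly on the supports of $\pi_0$ and $\pi_1$, and*

$$\int F_{c,t}\,d\pi_1-\int F_{c,t}\,d\pi_0=O(1/P).$$

*Proof.* We have $|u_{c,s}|\le2$. Given the values and the past, its mean is $O(\Delta)$, and it is zero if $a_c=0$. By Freedman's inequality, the partial sums are $O(n_1\Delta)+\tilde O(\sqrt{n_1})$, which proves the first claim.

For complex $z$ with $|z|=P^{\delta/4}\Delta$, the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives $|F_{c,t}(z)|=O(1)$. By Cauchy's estimate, the coefficient of $z^i$ is $O((P^{\delta/4}\Delta)^{-i})$. The constant coefficient is $1$, so $F_{c,t}(z)=1+o(1)$ for $z=O(\Delta)$. In the difference of the integrals, the terms of degree below $d$ cancel. The others total $O(P^{-d\delta/4})=O(1/P)$. ∎

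Let $\bar n$ be the number of pulls, and let $Y$ be the sum of $x_t$ over the pulls. Although $|f_t|$ is typically much larger than $\Delta$, the learner cannot use it to pay for exploration.

**Lemma 11.** *Under $\mathbb P_0$, with probability $1-o(1)$, we have $Y\le-\Delta\bar n+\Delta n_0/2$.*

*Proof.* Let $\bar f_t$ be the conditional mean of $f_t$ given the transcript before round $t$. Let $\zeta_t$ indicate that $t$ is a pull and $\bar f_t>0$. Then $Y+\Delta\bar n$ is at most $\sum_t\zeta_t\bar f_t$ plus a martingale of variance at most $n_0=o(\Delta^2n_0^2)$. By the inequalities of Markov and Chebyshev, it suffices to show that $\sum_t\mathbb E[\zeta_tf_t]=o(\Delta n_0)$.

Let $G_{c,t}=\int zF_{c,t}(z)\,d\pi_0(z)\ge0$. Changing the measure of $a_c$ gives

$$\mathbb E[\zeta_ta_c]=\rho\,\mathbb E[\zeta_tG_{c,t}\mid c\text{ unmarked}]\ge\rho\,\mathbb E[\zeta_tG_{c,t}\mathbb 1\{c\text{ unmarked}\}].$$

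Therefore

$$\mathbb E[\zeta_tf_t]\le\rho\,\mathbb E\Big[\zeta_t\sum_{c\ni t}\big(\bar a-G_{c,t}\mathbb 1\{c\text{ unmarked}\}\big)\Big].\tag{9}$$

The inner sum never exceeds $k\bar a$, so events of probability $T^{-\omega(1)}$ are negligible. W.h.p., at most $2k\rho$ classes through $t$ are marked. They contribute $O(k\rho\Delta)$.

Let $\tilde G_{c,s}$ be the process $G_{c,s}$, frozen after the $n_1$-th pull in $c$ or the first violation of the bound in $\mathcal E_c$. Condition on all marks and values. The sum of $\bar a-\tilde G_{c,s}$ over the unmarked classes through $t$ is a martingale in $s\le t$ that starts at zero.

A pull $s<t$ lies in only $O(1)$ of these classes, because $t-s$ has $O(1)$ prime factors above $P/2$. By Lemma 10, each increment is thus $O(\Delta^2)$. At most $kn_1$ pulls lie in an unfrozen class through $t$. Freedman's inequality bounds the martingale by $\tilde O(\Delta^2\sqrt{kn_1})\le\Delta\sqrt k$.

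On the events $\mathcal E_c$, we have $G_{c,t}=\tilde G_{c,t}$ unless $c$ is heavy. For a heavy class, $\tilde G_{c,t}-G_{c,t}\le2\bar a$. So the inner sum in (9) is w.h.p. at most $O(\Delta(k\rho+\sqrt k+h_t))$. Lemma 9 now gives

$$\sum_t\mathbb E[\zeta_tf_t]=O\big(\Delta n_0(k\rho^2+\rho\sqrt k+\rho P^\delta)\big)=O(\Delta n_0P^{-\delta}).\qquad∎$$

Next, we find a prime that the learner does not examine closely.

**Lemma 12.** *There is a $j\in J$ such that $\mathbb P_j(\mathcal A)\ge\mathbb P_0(\mathcal A)-o(1)$ for every event $\mathcal A$ determined by the transcript.*

*Proof.* Fix $j$, and reveal the transcript together with the values at all other primes. With $F_c=F_{c,T+1}$, the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ for these data is

$$\prod_{c\text{ class of }j}\frac{1-\rho+\rho\int F_c\,d\pi_1}{1-\rho+\rho\int F_c\,d\pi_0}.$$

By Lemma 10, the factors of the classes that are not heavy have product $1+o(1)$, w.h.p. under $\mathbb P_0$.

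For a heavy class, dropping the integral in the numerator leaves the conditional $\mathbb P_0$-probability that the class is unmarked. The marks of the classes of $j$ are conditionally independent. So the product of these factors is at least the conditional probability that no heavy class of $j$ is marked. Hence

$$\mathbb P_j(\mathcal A)\ge\mathbb P_0(\mathcal A)-\beta_j-o(1),\qquad\beta_j=\mathbb P_0(\text{some heavy class of }j\text{ is marked}).$$

Change the measure of $a_c$ at the $n_1$-th pull in $c$. Lemma 10 gives

$$\mathbb P_0(c\text{ heavy and marked},\ \mathcal E_c)\le3\rho\,\mathbb P_0(c\text{ heavy}).$$

By Lemmas 9 and 10, $\sum_j\beta_j=O(\rho P)$. Some $j$ therefore has $\beta_j=O(\rho P/k)=o(1)$. ∎

**Theorem 2.** *Fix $0<\epsilon<1/6$ and $0<\gamma<\epsilon/10$. Let $T$ be sufficiently large, $P=T^\gamma$ and $\sqrt T\le B\le P^{1/6}\sqrt T$. Suppose that an algorithm satisfies $\mathbb P(\bar R(1)>B)\le1/4$ for all losses. Then there are a prime $\tau\in(P/2,P]$ and fixed losses for which*

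$$\mathbb P\Big(R_T(\tau)\ge\frac{\tau^{2/3-\epsilon}\,T}B\Big)\ge\frac23.$$

*Proof.* The regret against arm 1 at the end of the stopped run is $-Y/2$. If $\bar n=n_0$ and the event of Lemma 11 holds, this regret is at least $\Delta n_0/4>B$. Hence the event

$$\mathcal A=\{\bar n<n_0,\ Y\le\Delta n_0\}$$

has $\mathbb P_0$-probability at least $3/4-o(1)$. The same holds under $\mathbb P_j$ for the prime $j$ of Lemma 12. On $\mathcal A$, the stopped algorithm agrees with the original one.

Under $\mathbb P_j$, let $V$ be the union of the classes of $j$ with $a_c=-2\Delta$. With probability $1-o(1)$, we have $|V|=\Theta(\rho T)$. Condition on such values at $j$. The mean of $x(V)$ is at least $\Delta|V|$. Every class of another prime meets $V$ in $O(|V|/P)$ rounds, so

$$\operatorname{Var}x(V)\le|V|+O\big(kP\cdot\rho\Delta^2|V|^2/P^2\big)=o(\Delta^2|V|^2).$$

Thus $x(V)=\Omega(\rho\Delta T)$ with probability $1-o(1)$.

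The comparator that selects arm 2 on $V$ and arm 1 elsewhere has period $j$. Since $n_0=o(\rho T)$, with probability at least $3/4-o(1)$,

$$R_T(j)\ge\frac{x(V)-Y}2=\Omega(\rho\Delta T)=\Omega\Big(\frac{P^{2/3-4\delta}\,T}B\Big).$$

As $4\delta<\epsilon$, averaging over the random losses gives fixed losses with the stated property. ∎

**Corollary 2.** *Let $\alpha\ge0$. Consider the guarantee that, for all losses and with probability at least $1-T^{-2}$,*

$$R_T(\tau)\le\tau^\alpha\,T^{1/2+o(1)}\quad\text{for all }\tau\le T.$$

*Some algorithm achieves this guarantee if and only if $\alpha\ge2/3$.*

*Proof.* Corollary 1 gives sufficiency. For necessity, Remark 1 gives the hypothesis of Theorem 2 with $B=T^{1/2+o(1)}$. If $\alpha<2/3$, then Theorem 2 with $\epsilon<\min(1/6,\,2/3-\alpha)$ contradicts the guarantee. ∎
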